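# From Order Scores to Affine Isoperimetry: The Least Monge Defect of Random Point Clouds and Its Transport Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Yang bound the regret of northwest-corner transport by a weighted sum of violated adjacent Monge inequalities, and they propose this sum as a score for orders of the two supports. We determine how small the score can be made and what minimizing it does to the transport plan. For two standard Gaussian samples of size $n$ in dimension $d\to\infty$, the best pair of orders reduces the score by a factor asymptotic to $1-\sqrt{1-n^{-2/d}}$, however fast $d$ grows. Ordering each sample separately by nearest neighbors attains this value. The lower bound covers all $(n!)^2$ pairs of orders and rests on the Petty and Blaschke–Santaló inequalities. For $\log n\lesssim d\le n^{o(1)}$, we then show that score and regret conflict. Orders with zero regret exist, yet every near-minimizer of the score has asymptotically the regret of a random matching. In fixed dimension $d\ge2$, the least score has order $n^{2-2/d}$ for all bounded, compactly supported densities. A Mahalanobis metric can then make the certificate informative only if its condition number is at least of order $n^2$.

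## 1. Introduction

Optimal transport between ordered supports is easy when the cost matrix is Monge, since the northwest-corner plan is then optimal [2], [3]. Luo and Yang [1] quantify what survives when the Monge inequalities fail. They weight each violated adjacent inequality by its Fréchet width and prove that the resulting sum $U$ bounds the regret of the northwest-corner plan.

Both $U$ and the regret depend on how the supports are ordered. Accordingly, [1] uses $U$ to compare and locally refine candidate orders, and leaves its global minimization aside. For two samples of equal size, some pair of orders always has zero regret: list the pairs of an optimal matching one after another. This raises the question studied here.

> *How close to Monge can two point clouds be brought by reordering, and do the best orders give a good transport plan?*

The first half is a coupled routing problem. Once the target order is fixed, the source order must solve a weighted traveling salesman problem in norms generated by the target increments, and conversely. Long steps in one path cost little if they are nearly orthogonal to the steps of the other. Lower bounds on Euclidean length therefore do not settle the problem.

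We show that, for Gaussian samples in high dimension, such cooperation between the paths gains nothing to first order. The answers are governed by
$$r=\sqrt{1-n^{-2/d}}.$$
For example, when $d=2\log_2n$, the best orders retain about $29\%$ of the unsorted score, and the best matching retains about $29\%$ of the cost of a random matching. Orders that achieve the first saving achieve none of the second.

### 1.1 Contributions

1. **An exact law for the least score.** We find the asymptotic minimum of $U$ for Gaussian samples whenever $d\to\infty$, and an $O(n^2d)$-time rule that attains it.
2. **A conflict between score and regret.** For $\log n\lesssim d\le n^{o(1)}$, obtaining a fixed fraction of the possible transport saving forfeits a fixed fraction of the possible score saving.
3. **Limits of metric selection.** In fixed dimension, one lower bound holds for all orders and all Mahalanobis metrics simultaneously. It gives a sharp condition-number threshold.

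**Scope.** The samples are independent, equally large and uniformly weighted. The regret bound of [1] remains valid throughout. Our results concern its size and its use as an objective on full-dimensional data.

## 2. Related Work

### 2.1 Orders and Nearly Monge Matrices

Whether some pair of orders gives $U=0$ is the classical recognition problem for permuted Monge matrices [3]. Hütter et al. [4] estimate such matrices under noise. Algorithms for nearly Monge arrays exploit a limited set of violations in a given order [5], [6]. These works test for a good order or assume one. We know of no earlier estimate of the least defect when no order is planted.

The closest statement is the solid-angle limitation in [1], which says that isotropic pairs are rarely comparable in a fixed narrow cone. It does not address orders chosen after seeing the data.

### 2.2 Random Tours and Matchings

Beardwood, Halton and Hammersley [7] established the $n^{1-1/d}$ law for one random tour. Rhee [8] found the asymptotics of its constant as $d\to\infty$, and Talagrand [9] treated matchings in many dimensions. In these problems the norm is fixed beforehand. Here it is chosen along with the paths.

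The quantity $r$ is the spherical-cap threshold familiar from Gaussian coding [10]. Our upper bound uses the standard separation property of nearest-neighbor tours [11] and an exposure argument in the manner of Kleitman and Winston [12].

### 2.3 Affine Isoperimetry

Sharp lower bounds for $\iint|u^\top v|f(u)g(v)\,du\,dv$ are due to Lutwak and Zhang [15] and to Lutwak, Yang and Zhang [16]. They require densities, which the increments of a finite path lack. Theorem 1 is a version for finite families. Its proof follows Lutwak's route from Petty's inequality to volume bounds for centroid bodies [14], and we claim no novelty for that mechanism.

## 3. Problem Setup and Structural Notions

### 3.1 Score and Regret

Let $x_1,\dots,x_n,y_1,\dots,y_n\in\mathbb R^d$, with $d\ge2$, each carry mass $1/n$. The cost matrix is $C_{ij}=(x_i-y_j)^\top M(x_i-y_j)$ with $M\succ0$, and $\operatorname{osc}(C)=\max C-\min C$.

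Orders $\sigma,\tau\in S_n$ have increments
$$u_i=x_{\sigma(i+1)}-x_{\sigma(i)},\qquad v_j=y_{\tau(j+1)}-y_{\tau(j)}.$$
The adjacent Monge margins are $\gamma_{ij}=2u_i^\top Mv_j$, and the Fréchet widths are $w_{ij}=\min(i,j,n-i,n-j)/n$. The score of [1] and its minimum are
$$U(\sigma,\tau)=\sum_{i,j<n}w_{ij}[-\gamma_{ij}]_+,\qquad U^*=\min_{\sigma,\tau}U(\sigma,\tau).$$
The northwest-corner plan matches $x_{\sigma(i)}$ with $y_{\tau(i)}$. Its regret is
$$R(\sigma,\tau)=\frac1n\sum_iC_{\sigma(i)\tau(i)}-\mathrm{OT}_C,$$
where $\mathrm{OT}_C$ is the optimal transport cost. By [1, Theorem 4], $R\le U$.

### 3.2 The Score as a Mixed Variation

Put $V=\sum_{i,j}w_{ij}|u_i^\top Mv_j|$ and $I_k=\{k,\dots,n-k\}$.

**Lemma 1 (Concentric windows).** For every pair of orders,
$$|U-V|\le\tfrac12\operatorname{osc}(C),\qquad w_{ij}=\frac1n\sum_{1\le k\le n/2}\mathbf 1\{i,j\in I_k\}.$$
Moreover, $\sum_jw_{ij}=i(n-i)/n$ and $W:=\sum_{i,j}w_{ij}=(n^2-1)/6$.

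### 3.3 Nearest-Neighbor Orders

The *nearest-neighbor order* starts at the first sample point and repeatedly appends the closest unused point in Euclidean distance. Let $\lambda_j$ be its $j$th largest step length. Every later point was available at each earlier step, so
$$\text{the starting points of the $j$ longest steps are pairwise at least $\lambda_j$ apart.}\tag{1}$$

Below, $|\cdot|$ denotes Euclidean norm, volume or cardinality, and $\omega_d$ is the volume of the unit ball. For $\theta$ uniform on the sphere,
$$e_d:=\mathbb E|\theta_1|=\frac{2\omega_{d-1}}{d\,\omega_d}\ge\sqrt{\frac2{\pi d}},$$
with asymptotic equality as $d\to\infty$. "With high probability" means with probability tending to one as $n\to\infty$.

## 4. Affine Length and Monge Defect

An *$L_1$-norm* is a norm of the form $N(u)=\int|\theta^\top u|\,d\nu(\theta)$, with $\nu$ a finite measure on the sphere. Let $\mathcal N$ be the set of $L_1$-norms whose unit ball has volume $\omega_d$. It contains the Euclidean norm.

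**Definition 1 (Affine length).** For a finite family $u_I=(u_i)_{i\in I}$, set
$$\mathcal L(u_I)=\inf_{N\in\mathcal N}\sum_{i\in I}N(u_i).$$

**Theorem 1 (Affine-length inequality).** For finite families $u_I,v_J$ and $M\succ0$,
$$\sum_{i\in I,\,j\in J}|u_i^\top Mv_j|\ge e_d(\det M)^{1/d}\,\mathcal L(u_I)\,\mathcal L(v_J).$$

*Proof sketch.* Petty's inequality bounds the volume of the zonotope generated by $v_J$ from below. The Blaschke–Santaló inequality then bounds the unit ball of the norm in which $u_I$ is measured. See Appendix A.

Together with Lemma 1, this separates the two orders:
$$V\ge\frac{e_d(\det M)^{1/d}}n\sum_{k\le n/2}\mathcal L(u_{I_k})\,\mathcal L(v_{I_k}).\tag{2}$$
For $M=I$, averaging $V$ over rotations of one cloud gives exactly the right side, with Euclidean lengths in place of affine lengths. The two constants agree, which makes an exact asymptotic law possible.

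## 5. The Least Score in High Dimension

In Sections 5 and 6, all $2n$ points are independent $N(0,I_d)$ vectors and $M=I$. After whitening, this also covers two Gaussians with arbitrary means, common covariance $\Sigma$ and $M=\Sigma^{-1}$, because translations change neither score nor regret. Set
$$U_0=2Wde_d\sim\frac{n^2}3\sqrt{\frac{2d}\pi},\qquad \ell=\sqrt{2d(1-r)},\qquad \eta=\sqrt{\frac{\log d}d}.$$

**Theorem 2 (Least score).** Let $n\to\infty$ and $d\to\infty$ at any relative rate. Then
$$\boxed{\,U^*=(1+o_P(1))\Bigl(1-\sqrt{1-n^{-2/d}}\Bigr)U_0.\,}$$
The two nearest-neighbor orders have the same asymptotic score, while the unsorted orders have score $(1+o_P(1))U_0$. If $d\le n^{1/10}$, all three relative errors are $O_P(\eta)$.

*Proof sketch.* For $d\le n^{1/10}$, almost every step of every path has length at least about $\ell$, in each norm of $\mathcal N$. Nearest-neighbor paths attain this step length in the Euclidean norm. Inequality (2) and rotation averaging then give matching bounds. For larger $d$, concentration shows that all orders have asymptotically the same score. See Appendices B–D.

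## 6. Score Minimization and Transport Regret

Throughout this section, assume that
$$d\ge\alpha\log n\ \text{ for a fixed }\alpha>0,\qquad \log d=o(\log n).\tag{3}$$
Then $1-r\ge e^{-2/\alpha}/2$ and $r^2\asymp_\alpha(\log n)/d$, so $\eta=o(r)$.

Let $R_{\rm ind}$ be the regret of the independent coupling, which is the mean regret of a uniformly random matching. Define
$$T(\sigma,\tau)=1-\frac{R(\sigma,\tau)}{R_{\rm ind}},\qquad m(\sigma,\tau)=\frac1{nd}\sum_ix_{\sigma(i)}^\top y_{\tau(i)}.$$
Thus $T$ is the fraction of the possible transport saving that the orders obtain.

**Proposition 1 (Available transport saving).** Under (3),
$$\mathrm{OT}_C=2d(1-r+O_P(\eta)),\qquad R_{\rm ind}=(1+o_P(1))\,2dr.$$
Uniformly over orders, $|m|/r\le1+o_P(1)$ and $T=m/r+o_P(1)$.

By Theorem 2, the possible saving in score is $(1+o_P(1))rU_0$. The next result compares the two savings.

**Theorem 3 (Score–regret conflict).** Under (3), there is $c_\alpha>0$ such that
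$$\frac{U(\sigma,\tau)-U^*}{rU_0}\ge c_\alpha T(\sigma,\tau)^4-o_P(1)\qquad\text{for all }\sigma,\tau.$$
The error term does not depend on the orders.

*Proof sketch.* A nearly minimal score forces consecutive points of both paths to have correlation close to $r$. For a fixed pair of orders, this has probability roughly $n^{-2n}$, which uses up the $(n!)^2$ available choices. No freedom remains to correlate one path with the other. See Appendix E.

**Corollary 1 (Regret of score minimizers).** Under (3), any orders with $U-U^*=o_P(rU_0)$ satisfy $R=(1+o_P(1))R_{\rm ind}$. This includes every exact minimizer. Conversely, every pair of orders with zero regret satisfies $U\ge U^*+(c_\alpha-o_P(1))rU_0$.

## 7. Fixed Dimension and Data-Dependent Metrics

**Theorem 4 (All orders and all metrics).** Fix $d\ge2$, and draw the two samples from bounded, compactly supported densities $f$ and $g$. With high probability, simultaneously for all $M\succ0$ and all orders,
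$$U(\sigma,\tau)+\tfrac12\operatorname{osc}(C)\ge c_0\sqrt d\left(\frac{\det M}{\|f\|_\infty\|g\|_\infty}\right)^{1/d}n^{2-2/d},$$
where $c_0>0$ is absolute. For fixed $M$, the nearest-neighbor orders have score $O(n^{2-2/d})$, so the exponent is exact.

The regret never exceeds $\operatorname{osc}(C)$. We therefore call the certificate *informative* when $U<\operatorname{osc}(C)$.

**Corollary 2 (Condition-number threshold).** There are $c_1,c_2>0$, depending on $d,f,g$, such that the following hold with high probability.

1. No metric with $\operatorname{cond}(M)\le c_1n^2$ gives an informative certificate under any orders.
2. Some metric with $\operatorname{cond}(M)=c_2n^2$ gives one under suitable orders.

Both results are proved in Appendix F.

## 8. Discussion and Limitations

The score charges each local violation separately. On a full-dimensional cloud, it therefore mainly measures the lengths of the two paths. Theorem 3 shows that minimizing these lengths can exclude every good matching. This supports the recommendation in [1] to use a general solver when the certificate is vacuous. It does not bear on data concentrated near cone chains.

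Three matters remain open. We do not determine the leading constant in fixed dimension or for general anisotropic data. We do not claim that the exponent $4$ in Theorem 3 is optimal. Finally, Theorem 3 is proved only in the range (3), although Theorem 2 covers every $d\to\infty$.

## 9. Conclusion

Reordering two high-dimensional Gaussian clouds reduces their weighted Monge defect by the factor $1-\sqrt{1-n^{-2/d}}$ and no further. Affine isoperimetry shows that the two orders can be chosen separately without first-order loss. In the range (3), every near-optimal pair of orders transports no better than a random matching.

## Appendix A. Deterministic Inequalities

**Proof of Lemma 1.** Since $[-z]_+=(|z|-z)/2$, we have $U=V-\frac12\sum w_{ij}\gamma_{ij}$. For couplings $P,Q$ with equal marginals and cumulative sums $H_P,H_Q$, summation by parts gives
$$\langle C,P-Q\rangle=-\sum_{i,j}\gamma_{ij}(H_P-H_Q)(i,j),$$
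with $C$ written in the chosen orders [1]. For the monotone and reversed matchings, $H_P-H_Q=w$. Hence $|\sum w_{ij}\gamma_{ij}|\le\operatorname{osc}(C)$.

The window formula holds because $i,j\in I_k$ exactly when $k\le\min(i,j,n-i,n-j)$. Summing $nw_{ij}=\min(i,j)-[i+j-n]_+$ gives the last two identities. ∎

We use two classical results [13]. Let $Z$ be an origin-symmetric convex body with support function $h_Z$, polar $Z^\circ$ and surface area measure $S_Z$. Its projection body is defined by $h_{\Pi Z}(v)=\frac12\int|\theta^\top v|\,dS_Z(\theta)$. The Petty and Blaschke–Santaló inequalities state, respectively, that
$$|Z|^{d-1}|(\Pi Z)^\circ|\le(\omega_d/\omega_{d-1})^d,\qquad |Z|\,|Z^\circ|\le\omega_d^2.$$

**Proof of Theorem 1.** Suppose first that $v_J$ lies in a hyperplane, which we rotate to $\{z_d=0\}$. The norms $\delta\sum_{k<d}|z_k|+\delta^{1-d}|z_d|$ have unit balls of equal volume. Letting $\delta\to0$ gives $\mathcal L(v_J)=0$, and the claim is trivial.

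Otherwise, $Z=\sum_j[-v_j,v_j]$ is a convex body with $h_Z(u)=\sum_j|u^\top v_j|$. By scaling, any $L_1$-norm $N$ with unit ball $B$ satisfies $\sum_jN(v_j)\ge\mathcal L(v_J)(\omega_d/|B|)^{1/d}$. Taking $N=h_{\Pi Z}$ gives
$$|Z|=\frac1d\int h_Z\,dS_Z=\frac2d\sum_jh_{\Pi Z}(v_j)\ge\frac2d\,\mathcal L(v_J)\left(\frac{\omega_d}{|(\Pi Z)^\circ|}\right)^{1/d}.$$
Petty's inequality turns this into $(|Z|/\omega_d)^{1/d}\ge e_d\mathcal L(v_J)$. The same scaling for $u_I$, followed by the Blaschke–Santaló inequality, gives
$$\sum_{i,j}|u_i^\top Mv_j|=\sum_ih_{MZ}(u_i)\ge\mathcal L(u_I)\left(\frac{\omega_d}{|(MZ)^\circ|}\right)^{1/d}\ge\mathcal L(u_I)\left(\frac{|Z|\det M}{\omega_d}\right)^{1/d}.\qquad∎$$

## Appendix B. Uniformity over Orders and Norms

**Lemma 2 (Rare steps).** Let $X_1,\dots,X_n$ be i.i.d. Let $\mathcal A$ be a finite family of symmetric Borel sets of pairs, each satisfying $\Pr((X_1,X_2)\in A)\le\varepsilon/(e^2n)$. With probability at least $1-|\mathcal A|e^{-\varepsilon n}$, every order has fewer than $2\varepsilon n$ consecutive pairs in each $A\in\mathcal A$.

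*Proof.* Otherwise the odd or the even steps contain $k=\lceil\varepsilon n\rceil$ disjoint pairs in some $A$. For a fixed $A$, this has probability at most $\frac{n^{2k}}{k!}\bigl(\frac{\varepsilon}{e^2n}\bigr)^k\le e^{-k}$. ∎

Talagrand's embedding theorem [17] implies the following. For $0<\varepsilon\le1/8$, every $L_1$-norm $N$ on $\mathbb R^d$ satisfies $N\le\widetilde N\le(1+\varepsilon)N$ for some $\widetilde N(u)=\sum_{l\le p}|z_l^\top u|$, where $p=O(\varepsilon^{-2}d\log d)$.

**Lemma 3 (Finite test family).** There are a set $\mathcal F$ of norms with unit balls of volume at most $\omega_d$, and a set $\Theta$ of unit vectors, such that $\log(|\mathcal F|+|\Theta|)=O(pd\log(pn))$ and each $N\in\mathcal N$ has one of the following properties.

1. For some $N'\in\mathcal F$, we have $N(u)\ge(N'(u)-n^{-2})/(1+\varepsilon)$ whenever $|u|\le n$.
2. For some $\theta\in\Theta$, we have $N(u)\ge n^3/2$ whenever $|u|\le n$ and $|\theta^\top u|>n^{-2}$.

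*Proof.* If $N\le n^5|\cdot|$, then $|z_l|\le2n^5$ for all $l$. Round each $z_l$ to a point $\hat z_l$ of a fixed $n^{-3}/(2p)$-net of that ball, and put
$$N'(u)=\sum_l|\hat z_l^\top u|+\tfrac12n^{-3}|u|.$$
Then $N\le N'\le(1+\varepsilon)N+n^{-3}|\cdot|$. At most $(12pn^8)^{pd}$ norms arise, and they form $\mathcal F$.

Otherwise, duality gives a unit vector $\theta_0$ with $N(u)\ge n^5|\theta_0^\top u|$ for all $u$. Let $\Theta$ be an $n^{-4}$-net of the sphere, and take $\theta\in\Theta$ nearest to $\theta_0$. For $u$ as in property 2, $|\theta_0^\top u|\ge n^{-2}-n^{-3}\ge n^{-2}/2$. ∎

## Appendix C. The Gaussian Lower Bound

Assume $d\to\infty$ and $d\le n^{1/10}$. All estimates are for large $n$. We have $\eta\le r$, because $r^2\ge1-e^{-2\eta^2}$. Also $\ell^2=2d\,n^{-2/d}/(1+r)\ge d\,n^{-2/d}$.

Write $\xi(x)=\bigl||x|^2/d-1\bigr|$, and call $x$ *typical* if $\xi(x)\le9\eta$. The standard bound
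$$\Pr(|\chi_d^2/d-1|>s)\le2e^{-ds^2/8},\qquad0<s<1,\tag{4}$$
shows that a point is atypical with probability at most $2d^{-10}$. Let $\rho(x,x')$ be the cosine of the angle between $x$ and $x'$. Then
$$|x^\top x'/d-\rho(x,x')|\le\xi(x)+\xi(x').\tag{5}$$

**Lemma 4 (Regular samples).** With high probability, each cloud satisfies the following.

- (a) At most $n/d$ points are atypical, and $\sum_i\xi(x_i)\le\eta n$.
- (b) At most $n/d$ pairs have $|\rho|>r+3\eta$.
- (c) $\sum_i e^{|x_i|^2/4}\le ne^d$.

Statement (b) also holds for source–target pairs. By (c), all costs are at most $16(d+\log n)$.

*Proof.* Each statement follows from Markov's inequality. For (a), use (4) and $\mathbb E\xi\le\sqrt{2/d}=o(\eta)$. For (c), use $\mathbb Ee^{|x|^2/4}=2^{d/2}$.

For (b), use the cap bound $\Pr(\rho\ge s)\le[1-s^2]_+^{(d-1)/2}$, valid for $s\ge0$. Let $r'=(1-n^{-2/(d-1)})^{1/2}$. Concavity of $1-e^{-z}$ gives $r'^2\le r^2d/(d-1)$, so $r'\le r+\eta$. Since $1-(r'+2\eta)^2\le(1-r'^2)(1-4\eta^2)$, a pair is exceptional with probability at most $2n^{-1}e^{-2(d-1)\eta^2}=o(1/(nd))$. ∎

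For a source order, define the *shortfalls*
$$g_i=[r-\rho(x_{\sigma(i)},x_{\sigma(i+1)})]_+\in[0,2],$$
and define $g_i'$ in the same way for the target order.

**Lemma 5 (Affine length of Gaussian paths).** With high probability, for all orders and all $I\subset\{1,\dots,n-1\}$,
$$\mathcal L(u_I)\ge\ell\Bigl(|I|+\tfrac14\sum_{i\in I}g_i-O(\eta n)\Bigr).$$

*Proof.* Take $\varepsilon=1/d$ in Lemma 3. Then $\log(|\mathcal F|+|\Theta|)=O(d^4\log d\log n)=o(n/d)$.

Put $z=(1+\rho(x,x'))/2+10\eta$ and $a=n^{-2/d}e^{-20\eta}$. For $N'\in\mathcal F$, let $A_{N'}$ be the set of pairs of typical points with $N'(x-x')^2z\le da$.

We estimate its probability in the coordinates $u=x-x'$ and $s=(x+x')/2$, which have unit Jacobian. On typical pairs, the density is at most $(2\pi e)^{-d}e^{9\eta d}$, and $|s|^2/d\le z-\eta$. If $l-1\le|s|^2<l$ for an integer $l$, then $l\le dz\le2d$. On $A_{N'}$ this gives $N'(u)^2\le d^2a/l$. Using $\omega_dd^{d/2}\le(2\pi e)^{d/2}$, we obtain
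$$\Pr(A_{N'})\le(2\pi e)^{-d}e^{9\eta d}\sum_{l\le2d}\omega_dl^{d/2}\cdot\omega_d(d^2a/l)^{d/2}\le\frac{2d\,e^{-\eta d}}n\le\frac1{e^2nd}.$$
Each slab $\{|\theta^\top(x-x')|\le n^{-2}\}$ has probability at most $n^{-2}$. Lemma 2 therefore applies to all these sets together.

Now fix an order and $N\in\mathcal N$. Discard the steps that have an atypical endpoint, are exceptional in Lemma 4(b), or lie in the test set assigned to $N$. This removes $O(n/d)$ steps.

In the first case of Lemma 3, each remaining step satisfies
$$N'(u_i)\ge\sqrt{da/z}\ge\ell e^{-10\eta}\Bigl(1-\frac{g_i}{1+r}+23\eta\Bigr)^{-1/2}\ge\ell\bigl(1+g_i/4-O(\eta)\bigr).$$
The last step uses $(1-y)^{-1/2}\ge1+y/2$. The same final bound holds for $N(u_i)$, since $\varepsilon\le\eta$ and $n^{-2}\le\eta\ell$. In the second case, $N(u_i)\ge n^3/2\ge2\ell$.

Sum over $I$. Each discarded step loses at most $3\ell/2$. ∎

Write $s_i=i/n$ and
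$$G(\sigma,\tau)=\frac1n\sum_{i<n}s_i(1-s_i)(g_i+g_i').$$
Multiplying the bounds of Lemma 5 for the two clouds gives
$$\mathcal L(u_{I_k})\mathcal L(v_{I_k})\ge\ell^2\Bigl(|I_k|^2+\tfrac14|I_k|\sum_{i\in I_k}(g_i+g_i')-O(\eta n^2)\Bigr).$$
Insert this into (2). By Lemma 1, $\frac1n\sum_k|I_k|^2=W$ and $\frac1n\sum_{k:\,i\in I_k}|I_k|=ns_i(1-s_i)$. Also $We_d\ell^2=(1-r)U_0$, and $\operatorname{osc}(C)\le16(d+\log n)=o(\eta(1-r)U_0)$. Hence, with high probability,
$$U(\sigma,\tau)\ge(1-r)U_0\bigl(1+G(\sigma,\tau)-O(\eta)\bigr)\qquad\text{for all }\sigma,\tau.\tag{6}$$

## Appendix D. Nearest-Neighbor Orders and the Least Score

Keep the assumptions of Appendix C. Let $\mu=N(0,I_d)$ and $D=\ell e^{43\eta}$.

**Lemma 6 (A spread-out coupling).** There is a coupling $Q=\kappa\cdot(\mu\otimes\mu)$ of $\mu$ with itself such that $Q(S\times S)\ge\mu(S)^2$ for every Borel set $S$, and
$$\mathcal G=\{(x,x'):|x-x'|\le D,\ \kappa(x,x')\le nd^{-10}\}$$
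has $Q(\mathcal G)\ge1-d^{-8}/2$.

*Proof.* Let $h=76\eta$ and $t=[1-(1-r)e^h]_+$. Let $Q$ be the law of $(X,X')$, where $X'=tX+\sqrt{1-t^2}\,Z$ and $X,Z$ are independent standard Gaussians. Since $t\ge0$, the pair is conditionally i.i.d. given a common Gaussian component. Jensen's inequality gives the first claim.

Put $\psi(t)=-\log(1-t^2)$, so that $\frac d2\psi(r)=\log n$. Then
$$\log\kappa(X,X')=\tfrac d2\psi(t)+\tfrac12(|X'|^2-|Z|^2).$$
The quadratic form $|X'|^2-|Z|^2$ has eigenvalues $\pm t$, each with multiplicity $d$. Also $|X-X'|^2\sim2(1-t)\chi_d^2$. By (4), outside an event of probability $6d^{-10}$,
$$|X-X'|\le D,\qquad\log\kappa\le\tfrac d2\psi(t)+9t\eta d.$$

If $t=0$, then $\kappa=1\le nd^{-10}$. Otherwise, $q(y)=1-(1-r)e^y$ is concave and nonnegative on $[0,h]$, and
$$\psi(r)-\psi(t)=\int_0^h\frac{2q}{1+q}\,dy\ge\int_0^hq\,dy\ge\frac{hr}2.$$
Thus $\log\kappa\le\log n-10r\eta d\le\log n-10\log d$. ∎

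**Lemma 7 (Nearest-neighbor steps).** With high probability, the nearest-neighbor order satisfies $\sum_i[|u_i|-D]_+=O(\ell n/d)$.

*Proof.* We first show that any $k=\lceil n/d\rceil$ sample points include two within distance $D$. Put $\beta=d^2/(2n)$. By Lemma 6, every $S$ with $\mu(S)\ge d^{-4}$ satisfies
$$(\mu\otimes\mu)\{(x,x')\in S\times S:|x-x'|\le D\}\ge\frac{d^{-8}/2}{nd^{-10}}=\beta.\tag{7}$$

Expose $k$ given points $X_1,\dots,X_k$ in turn. Let $S_j$ be the set of points farther than $D$ from all of $X_1,\dots,X_{j-1}$, and let
$$S_j'=\{x\in S_j:\mu(S_j\cap B(x,D))<\beta\}.$$
Applying (7) to $S_j'$ shows that $\mu(S_j')<d^{-4}$.

Suppose all pairwise distances exceed $D$. Then $X_j\in S_j$ for every $j$, and each index with $X_j\notin S_j'$ lowers $\mu(S_j)$ by at least $\beta$. There are at most $1/\beta\le k/2$ such indices. The event therefore has probability at most $2^k(d^{-4})^{k/2}$. A union bound over at most $(ed)^k$ subsets leaves $(2e/d)^k\to0$. By (1), at most $n/d$ steps exceed $D$.

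It remains to bound those steps. Put $R_j=2\sqrt{d+\log(2n/j)}\le2\sqrt d\,(2n/j)^{1/d}$. By Lemma 4(c), at most $j/2$ points lie outside $B(0,R_j)$.

For $j\ge3$, fact (1) gives at least $\lceil j/2\rceil\ge2$ points of this ball that are pairwise at least $\lambda_j$ apart. Hence $\lambda_j\le2R_j$, and comparing volumes gives
$$\lambda_j\le4R_j(2/j)^{1/d}\le8\ell(2n/j)^{2/d}.$$
This also holds for $j\le2$, when the ball contains every point. Sum over $j\le n/d$. ∎

**Proof of Theorem 2.** By passing to subsequences, it suffices to treat two ranges.

*Range $d\le n^{1/10}$.* The lower bound is (6). For the nearest-neighbor orders, Lemma 7 gives
$$e_d\sum_{i,j}w_{ij}|u_i||v_j|\le We_d\ell^2(1+O(\eta))=(1-r)U_0(1+O(\eta)).\tag{8}$$

Apply an independent Haar rotation to the target cloud. This preserves the joint law, the nearest-neighbor orders, and the within-cloud conclusions of Lemmas 4, 5 and 7. Condition on unrotated clouds that satisfy those conclusions.

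For every rotation, (6) gives $U\ge(1-r)U_0(1-O(\eta))$. The mean of $V$ over rotations is the left side of (8), and $|U-V|$ is negligible. Markov's inequality, applied to the excess of $U$ over its lower bound, gives $U=(1-r)U_0(1+O_P(\eta))$.

For the unsorted orders, $\mathbb EV=We_d(\mathbb E|u_1|)^2=U_0(1+O(1/d))$. Each summand of $V$ has variance $O(d)$ and is independent of all but $O(n)$ others. Thus $\operatorname{Var}V=O(n^3d)$, and the relative error is $O_P(\eta)$.

*Range $d>n^{1/10}$.* Here $r\to0$, so it suffices to show that all orders have score $(1+o_P(1))U_0$, uniformly. Let $X,Y$ be the $n\times d$ data matrices. With high probability, $\|Y\|_{\rm op}\le2(\sqrt n+\sqrt d)$. By (4), all target distances are also $(1+o(1))\sqrt{2d}$.

Condition on such a $Y$ and fix the orders. The mean of $V$ is
$$\frac2{\sqrt\pi}\sum_{i,j}w_{ij}|v_j|=(1+o(1))U_0.$$
By Cauchy–Schwarz, $V$ is $4n\|Y\|_{\rm op}$-Lipschitz in $X$ for the Frobenius norm. For fixed $\varepsilon>0$, Gaussian concentration bounds the probability of a deviation $\varepsilon n^2\sqrt d$ by $2\exp(-\Omega(\varepsilon^2n\min(n,d)))$. This is $o((n!)^{-2})$, so a union bound covers all orders. Finally, (4) gives $\operatorname{osc}(C)=O_P(\sqrt{d\log n})=o_P(U_0)$. ∎

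## Appendix E. The Score–Regret Conflict

Assume (3). Implied constants may now depend on $\alpha$.

**Proof of Proposition 1.** By Lemma 4 and (5), uniformly over orders,
$$|m|\le r+O(\eta),\qquad\frac1n\sum_iC_{\sigma(i)\tau(i)}=2d(1-m+O(\eta)).\tag{9}$$
Some matching is optimal, so $\mathrm{OT}_C\ge2d(1-r-O(\eta))$.

For the upper bound, take $\kappa$ and $\mathcal G$ from Lemma 6 and set $P_{ij}=n^{-2}(\kappa\mathbf 1_{\mathcal G})(x_i,y_j)$. The expected total mass of $P$ is at least $1-d^{-8}$. Given $x_i$, the quantity $n\sum_jP_{ij}$ has mean at most $1$ and variance at most $d^{-10}$. The same holds for columns.

Scale down the rows, and then the columns, whose sums exceed $1/n$. This removes expected mass at most $2d^{-5}$. Complete the result to a coupling arbitrarily. With high probability all costs are $O(d)$, so
$$\mathrm{OT}_C\le D^2+O_P(d^{-4})=2d(1-r+O_P(\eta)).$$

The independent coupling costs $2d(1+O(\eta))-2\bar x^\top\bar y$, where the sample means satisfy $\bar x^\top\bar y=O_P(\sqrt d/n)$. The remaining claims follow from (9) and $\eta=o(r)$. ∎

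**Proof of Theorem 3.** Put $t=\min(1,|m|/r)$ and $\bar g=\frac1n\sum_i(g_i+g_i')$.

*Step 1: correlation between the paths forces shortfall.* Fix a deterministic pair of orders and relabel the points accordingly. Let $Q_r$ be the law under which the two sequences are independent stationary Gaussian chains with transitions $x_{i+1}\sim N(rx_i,(1-r^2)I_d)$. Its density with respect to the sampling law is $L_xL_y$, where
$$\log L_x=(n-1)\log n-\frac r{1-r^2}\sum_{i<n}\Bigl(\frac r2(|x_i|^2+|x_{i+1}|^2)-x_i^\top x_{i+1}\Bigr).\tag{10}$$

Under $Q_r$, each coordinate sequence has covariance $\Gamma=(r^{|i-j|})_{i,j}$. Bounding row sums gives $\|\Gamma\|_{\rm op}\le K:=(1+r)/(1-r)$. For $|\lambda|K\le1/2$,
$$\mathbb E\bigl[L_xL_ye^{\lambda ndm}\bigr]=\det(I-\lambda^2\Gamma^2)^{-d/2}\le e^{nd\lambda^2K^2}.$$
By Markov's inequality, $L_xL_ye^{\lambda ndm}\le n^{2n}e^{nd\lambda^2K^2}$ except with probability $n^{-2n}$. Since $(2n+1)(n!)^2=o(n^{2n})$, this bound holds with high probability for all orders and all $\lambda=jr/(2nK^2)$ with integer $|j|\le n$.

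By (5) and Lemma 4(a), the sums in (10) for the two clouds total at most $nd(\bar g+8\eta)$. Taking logarithms gives
$$\lambda m-\lambda^2K^2\le\frac r{1-r^2}(\bar g+8\eta)+\frac{2\log n}{nd}.$$
Choose $j$ with the sign of $m$ and $|j|=\lfloor nt\rfloor$. The left side is then at least $(t^2-2/n)r^2/(4K^2)$. The last term on the right is $O(r^2/n)$, and $1-r$ is bounded below. Hence there is $b=b(\alpha)\in(0,1]$ such that
$$\bar g\ge bt^2r-O(\eta)\qquad\text{for all orders.}$$

*Step 2: the shortfall cannot be confined to the ends.* By Lemma 4(b), $g_i+g_i'\le4r+6\eta$ for all but $2n/d$ indices. Put $\delta=bt^2/16$. The indices with $s_i\notin[\delta,1-\delta]$ contribute at most $8\delta r+O(\eta)$ to $\bar g$. All other indices have $s_i(1-s_i)\ge\delta/2$. Therefore
$$G\ge\frac\delta2\Bigl(\frac{bt^2r}2-O(\eta)\Bigr)\ge\frac{b^2t^4r}{64}-O(\eta).$$

*Step 3: conclusion.* By (6) and Theorem 2,
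$$\frac{U-U^*}{rU_0}\ge(1-r)\frac{b^2t^4}{64}-O_P(\eta/r).$$
Proposition 1 gives $t=|T|+o_P(1)$ uniformly, and $\eta/r\to0$. Take $c_\alpha=e^{-2/\alpha}b^2/128$. ∎

## Appendix F. Fixed Dimension

**Proof of Theorem 4.** Use Lemmas 2 and 3 with $\varepsilon=1/8$. The test family then has size polynomial in $n$. Put $t_f=(8e^2n\|f\|_\infty\omega_d)^{-1/d}$. For $N'\in\mathcal F$,
$$\Pr(N'(x_1-x_2)\le t_f)\le\|f\|_\infty\omega_dt_f^d=\frac1{8e^2n}.$$
Each slab has probability $O(n^{-2})$, because $f$ is bounded and compactly supported.

Thus, with high probability, for every order and every $N\in\mathcal N$, all but $n/4$ steps satisfy $N(u_i)\ge t_f/2$. For $k\le n/4$ we have $|I_k|\ge n/2$, and so $\mathcal L(u_{I_k})\ge nt_f/8$. The same argument applies to the target. Inequality (2) gives, for all $M$ at once,
$$V\ge e_d(\det M)^{1/d}\,\frac{\lfloor n/4\rfloor}n\cdot\frac{n^2t_ft_g}{64}.$$
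The lower bound follows from $\omega_d^{1/d}\le\sqrt{2\pi e/d}$, the bound $e_d\ge\sqrt{2/(\pi d)}$, and Lemma 1.

For the upper bound, let $\Delta$ be the diameter of the union of the supports. Fact (1) and a volume comparison give $\lambda_j\le4\Delta j^{-1/d}$. Both nearest-neighbor paths therefore have length $O(n^{1-1/d})$. Finally, $U\le\|M\|_{\rm op}\sum_i|u_i|\sum_j|v_j|$. ∎

**Proof of Corollary 2.** We have
$$\operatorname{osc}(C)\le\|M\|_{\rm op}\Delta^2,\qquad(\det M)^{1/d}\ge\|M\|_{\rm op}\operatorname{cond}(M)^{-(1-1/d)}.$$
If $U<\operatorname{osc}(C)$, Theorem 4 yields $\operatorname{cond}(M)^{1-1/d}=\Omega(n^{2-2/d})$. This proves the first claim.

For the second, take $M=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$ with $\epsilon=1/(c_2n^2)$, and sort both samples by their first coordinate. Then $[-\gamma_{ij}]_+\le2\epsilon\Delta^2$, so $U\le\Delta^2/(3c_2)$. The squared difference of first coordinates has a nondegenerate law. Hence, with high probability, $\operatorname{osc}(C)$ exceeds a positive constant that does not depend on $c_2$. A sufficiently large $c_2$ completes the proof. ∎
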